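# The Steepest Edge: A Short Proof of Exact Recovery for TriP Translation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Translation averaging asks for the positions of $n$ cameras given only the directions between them, some of which may be wrong. The TriP method of Fan, Li, Wang and Shi recovers the missing distances by synchronizing the scales of camera triangles. Their main theorem says that, on the complete graph, proximal annealed Cauchy reweighting recovers all clean triangle scales even if an adversary corrupts a constant fraction of the edges at every camera. The existing proof uses the Green function of the Johnson graph, two perturbation series and two Schur complements. We give an elementary proof that needs none of them. We look at the pair of clean triangles with the largest residual and subtract their two normal equations. The resulting inequality both keeps the iterates accurate and bounds the error at each annealing scale. It proves the theorem for the same algorithm, with ten times the corruption tolerance and for every $n\ge4$.

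## 1 Introduction

A global Structure-from-Motion pipeline must place its cameras in space using measurements between pairs of images. In translation averaging, the unknowns are locations $x_1^\star,\dots,x_n^\star\in\mathbb R^3$, and each edge $ij$ of a viewing graph carries a unit vector $d_{ij}$. On a *clean* edge,
$$d_{ij}=(x_i^\star-x_j^\star)/\ell_{ij}^\star,\qquad \ell^\star_{ij}=\|x_i^\star-x_j^\star\|.$$
On a *corrupted* edge, $d_{ij}$ is arbitrary. The solver knows neither the lengths nor which edges are clean.

TriP [1] starts from the fact that three clean directions determine a triangle up to size. It estimates the logarithms of these sizes by iteratively reweighted least squares (IRLS), using a Cauchy loss whose scale is gradually lowered. The main theorem of [1] (Theorem F.1, summarized there as Informal Theorem 3.1) shows that a proximal version of this procedure is exact in the limit. Our purpose is to prove that theorem directly.

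### 1.1 Related work

Recovery guarantees are known for ShapeFit [2], LUD [3, 4] and Cycle-Sync [5]. In the regimes compared in [1], the cameras are Gaussian and the tolerated corruption fraction tends to zero as $n$ grows. Huang et al. [6] analyze truncated least squares for the different problem in which displacements, rather than directions, are measured.

The guarantee of Fan et al. [1] allows deterministic locations and a constant corruption fraction. Theirs is the only earlier proof of it that we know. It tracks the sup-norm error of the clean log-scales modulo constants, so it needs a sup-norm bound on an inverse Laplacian. To obtain one, it computes the Green kernel of the Johnson graph $J(n,3)$. It then removes the non-clean triangles by Kron reduction and a Neumann series, and inserts the IRLS weights by another Neumann series. A second Schur complement eliminates the non-clean variables from each step, and a separate estimate treats stationary points.

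Our argument draws on discrete Ricci curvature [7, 8], which is closely related to path coupling [9]. Münch and Wojciechowski [10, Theorem 2.1] characterize this curvature by comparing the Laplacian of a function at the two ends of an edge on which the function is steepest. Cushing et al. [11, Lemma 4.2] compute it for Johnson graphs by matching the neighborhoods of adjacent vertices. Our Lemma A.4 is that computation with some vertices deleted, and we prove it from scratch.

### 1.2 Our Approach and Contributions

We track the *largest residual between two clean triangles*. This is the quantity that controls the clean IRLS weights, and it can be bounded from just two rows of the normal equations.

- We prove the main theorem of [1] from one inequality, (A.3) below. No Green function is needed and no variable is eliminated.
- The proof raises the corruption tolerance from $10^{-5}n$ to $10^{-4}n$ edges per camera. It allows any starting vector and has no large-$n$ assumption.
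- As a by-product, Lemma A.4 also yields the $\ell_1$ guarantee of [1].

We keep several elementary ingredients of [1] and reprove them here. They are the neighbor count, the short paths through auxiliary cameras, the descent argument for cluster points, and the induction over scales. Our bound on the step size adapts a maximum principle that [1] applies to the non-clean variables.

## 2 The TriP Scale Synchronization Framework

Throughout, the viewing graph is $K_n$, and $\Delta$ is the largest number of corrupted edges at one camera. A triple of cameras is *clean* if its three edges are clean, and $T_0$ is the set of clean triples. We write $t\sim u$, and call $t$ and $u$ *neighbors*, if they share exactly two cameras.

### 2.1 Step 1: From Directions to Log-Scale Equations

For an edge $e$ of a triangle $t$, let $h_{t,e}$ be the norm of the cross product of the other two measured directions. The triangle is *nondegenerate* if all three of these numbers are positive. As in [1], we assume that every clean triangle is nondegenerate. The algorithm retains a set $T\supseteq T_0$ of nondegenerate triangles, for instance all of them. For $t\in T_0$, the law of sines gives a true log-scale $z_t^\star$ with
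$$\exp(z_t^\star)\,h_{t,e}=\ell_e^\star\qquad(e\subset t).$$

Each $t\in T$ has a reliability score $\pi_t\in[0,1]$, with $\pi_t=1$ on $T_0$. For $z\in\mathbb R^T$ and neighbors $t,u\in T$ sharing the edge $e$, set
$$r_{tu}(z)=z_u-z_t-\log\frac{h_{t,e}}{h_{u,e}},\qquad w_{tu}=\sqrt{\pi_t\pi_u}.$$
Then $r_{ut}=-r_{tu}$ and $0\le w_{tu}\le1$. For clean neighbors,
$$w_{tu}=1,\qquad r_{tu}(z)=(z_u-z_u^\star)-(z_t-z_t^\star).\tag{1}$$

### 2.2 Step 2: Proximal Cauchy IRLS with Annealing

Let $\mathcal C$ be the set of unordered pairs of neighbors in $T$. The objective at scale $\sigma>0$ is
$$F_\sigma(z)=\sum_{\{t,u\}\in\mathcal C}w_{tu}\,\rho_\sigma(r_{tu}(z)),\qquad \rho_\sigma(r)=\frac{\sigma^2}{2}\log\Big(1+\frac{r^2}{\sigma^2}\Big).$$
Given $\mu>0$, one proximal IRLS step sends $z$ to
$$P_\sigma(z)=\operatorname*{arg\,min}_{y\in\mathbb R^T}\ \frac12\sum_{\{t,u\}\in\mathcal C}\theta_{tu}\,r_{tu}(y)^2+\frac\mu2\|y-z\|_2^2,\qquad \theta_{tu}=\frac{w_{tu}}{1+r_{tu}(z)^2/\sigma^2}.\tag{2}$$

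Put $\sigma_k=2^{-k}\sigma_0$. Stage $k$ iterates $P_{\sigma_k}$, starting from a vector $z^{\rm init}$ if $k=0$ and from the previous output otherwise. Its output $z^{(k)}$ is any cluster point of these iterates. The first scale is chosen in terms of the observable quantity
$$R_{\rm init}=\max\{|r_{tu}(z^{\rm init})|:\ \{t,u\}\in\mathcal C,\ w_{tu}>0\}.$$

## 3 Theoretical Guarantees

**Informal Theorem 3.1 (Annealed Cauchy recovery).** *Suppose that $\Delta\le10^{-4}n$, that $\mu\ge n/28$, and that $\sigma_0$ is large enough. After stage $k$, and after one common shift, every clean log-scale is within $20(\Delta/n)\,\sigma_0\,2^{-k}$ of its true value.*

Appendix A contains the formal statement and the entire proof. The mechanism is as follows. Let two clean neighbors attain the largest clean residual $M$. Up to a small error from the weights, each common clean neighbor pulls them together with total force $M$, and there are nearly $n$ of these. Almost all other neighbors come in adjacent clean pairs, and such a pair cannot pull them apart because $M$ is maximal. Only $O(\Delta)$ neighbors remain, and the Cauchy weights and the proximal term limit the force of a non-clean neighbor to $O(\sigma)$. The forces therefore balance at $M=O(\Delta\sigma/n)$.

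**Table 1.** The two versions of the theorem.

| | Fan et al. [1] | Theorem A.1 |
|---|---|---|
| Corrupted degree | $\Delta\le10^{-5}n$ | $\Delta\le10^{-4}n$ |
| Number of cameras | sufficiently large | $n\ge4$ |
| Proximal parameter | $\mu=n/28$ | $\mu\ge n/28$ |
| Starting vector | weighted least squares | arbitrary |
| First scale | $\sigma_0\ge80R_{\rm init}$ | $\sigma_0\ge5R_{\rm init}$ |
| Error after stage $k$ | $21\Delta\sigma_k/n$ | $20\Delta\sigma_k/n$ |
| Supporting results | 19 lemmas, 3 propositions | 3 lemmas, 1 proposition |

Fan et al. also give a guarantee for a convex estimator. Appendix B derives it, with their constant, from the same combinatorial lemmas.

**Informal Theorem 3.2 ($\ell_1$ recovery [1]).** *If $\Delta<n/24$, every minimizer of $\sum_{\mathcal C}w_{tu}|r_{tu}(z)|$ agrees with $z^\star$ on $T_0$ up to one common shift.*

## 4 Conclusion and Limitations

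Exact recovery for TriP follows from a local property of the triangle graph: exchanging two cameras matches the neighborhoods of two adjacent triangles, and corruption spoils only $O(\Delta)$ of the matched pairs.

Like the original theorem, ours concerns the complete graph, noiseless clean directions and exactly solved subproblems. It says nothing about the scales of non-clean triangles, and its constants are not optimized. We do not revisit the separate extension to other redescending losses in [1, Appendix G].

---

# Appendix

## A Proof for Annealed Cauchy IRLS

**Overview.** After stating the theorem, we prove two lemmas on the graph of clean triangles and apply them to a single IRLS step. We then check that stage outputs exist and finish by induction over the scales. No result from the references is assumed.

### A.1 Theorem statement

Define the clean error and the largest clean residual by
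$$\mathcal E(z)=\min_{\alpha\in\mathbb R}\max_{t\in T_0}|z_t-z_t^\star-\alpha|,\qquad R(z)=\max_{t,u\in T_0,\ t\sim u}|r_{tu}(z)|.$$

**Theorem A.1 (Exact recovery on the complete graph).** *In the setting of Section 2, suppose that*
$$n\ge4,\qquad \Delta\le10^{-4}n,\qquad \mu\ge n/28,\qquad \sigma_0>0,\qquad \sigma_0\ge5R_{\rm init}.$$
*Then the iterates of each stage $k$ have a cluster point, and every such point is fixed by $P_{\sigma_k}$. For every choice of stage outputs and every $k\ge0$,*
$$\mathcal E(z^{(k)})\le20\,\frac{\Delta}{n}\,\sigma_k.$$
*In particular, $\mathcal E(z^{(k)})\to0$.*

**Remark A.2 (Relation to the original statement).** Theorem F.1 of [1], with its explicit constants, is the case in which $\Delta\le10^{-5}n$, $\mu=n/28$, $z^{\rm init}$ is a weighted least-squares solution, and $\sigma_0\ge80R_{\rm init}$. Its genericity hypothesis is not needed beyond the nondegeneracy of clean triangles.

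### A.2 Combinatorics of the clean triangles

This subsection assumes only that $n\ge4$ and $\Delta<n/12$, and it does not involve the weights. We abbreviate $\{a,b,c\}$ to $abc$. Every triple has $3(n-3)$ neighbors among all triples.

**Lemma A.3 (Few non-clean neighbors, short clean paths).**

1. *A clean triple has at most $6\Delta$ non-clean neighbors.*
2. *Any two clean triples are joined by a path of at most five steps in $T_0$. Hence $\mathcal E(z)\le\frac52R(z)$ for all $z$.*

*Proof.* (1) If $abc$ is clean and $abi$ is not, then $ai$ or $bi$ is corrupted. This leaves at most $2\Delta$ choices of $i$ for each of the three edges of $abc$.

(2) For $n=4$, any two distinct triples are neighbors. For $n\ge5$, the bound $\Delta<n/12$ gives $n>4(\Delta+1)$. So any set of at most four cameras is joined by clean edges to some further camera. Given clean triples $abc$ and $pqs$, choose such a camera $i$ for $\{a,b,p,q\}$, and then such a camera $j$ for $\{a,p,i\}$. The triples
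$$abc,\quad abi,\quad aij,\quad pij,\quad pqi,\quad pqs$$
are clean, and consecutive ones are equal or neighbors. By (1), the values of $z-z^\star$ on $T_0$ therefore lie in an interval of length $5R(z)$. Take $\alpha$ to be its midpoint. ∎

For $f\in\mathbb R^{T_0}$, define the unweighted clean Laplacian by
$$(Lf)_t=\sum_{v\in T_0,\ v\sim t}(f_t-f_v).$$

**Lemma A.4 (The steepest edge).** *Let $(t,u)$ maximize $f_u-f_t$ over ordered pairs of clean neighbors, and let $M\ge0$ be the maximum. Then*
$$(Lf)_u-(Lf)_t\ge(n-12\Delta)M.$$

*Proof.* Write $t=abc$ and $u=abd$. For any triple $v$, let $v'$ be obtained by exchanging the labels $c$ and $d$. This maps the neighbors of $t$ bijectively onto the neighbors of $u$. Summing over all triples $v\sim t$, retained or not, we get
$$(Lf)_u-(Lf)_t=\sum_{v\sim t}X_v,\qquad X_v=(f_v-f_t)+(f_u-f_{v'}),$$
where a bracket that mentions a non-clean triple is read as zero. Each bracket lies in $[-M,M]$. There are three kinds of neighbor $v$; below, $i\notin\{a,b,c,d\}$.

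- If $v=u$, then $v'=t$ and $X_v=2M$.
- If $v$ is one of the $n-2$ triples $abi$, $acd$, $bcd$, then $v'=v$. So $X_v=M$ if $v$ is clean, and $X_v=0$ otherwise.
- If $v$ is $aci$ or $bci$, then $v'\sim v$. So $X_v=M-(f_{v'}-f_v)\ge0$ if both $v$ and $v'$ are clean, and $X_v\ge-M$ otherwise.

If all these triples were clean, the lower bounds would add up to $nM$. Each $v$ for which $v$ or $v'$ is non-clean lowers that total by $M$. Lemma A.3(1), applied to $t$ and to $u$, shows that there are at most $12\Delta$ such $v$. ∎

### A.3 One proximal step at a fixed scale

Fix $\sigma>0$ and $z\in\mathbb R^T$. Put $y=P_\sigma(z)$ and $\delta=y-z$. The normal equations of (2) are
$$\mu\,\delta_t=\sum_{v\in T,\ v\sim t}\theta_{tv}\,r_{tv}(y)\qquad(t\in T).\tag{A.1}$$
Since $|x|/(1+x^2)\le\frac12$, every pair of neighbors in $T$ satisfies
$$r_{tv}(y)=r_{tv}(z)+\delta_v-\delta_t,\qquad |\theta_{tv}\,r_{tv}(z)|\le\frac\sigma2,\qquad 0\le\theta_{tv}\le1.\tag{A.2}$$

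**Proposition A.5 (One-step inequality).** *Let $n\ge4$, $\Delta\le10^{-4}n$ and $\mu\ge n/28$. If $R(z)\le\sigma/5$, then*
$$\mu\big(R(y)-R(z)\big)+\frac{3n}{4}R(y)\le6\Delta\big(\sigma+4\|y-z\|_\infty\big),\tag{A.3}$$
*and $R(y)\le\sigma/5$.*

*Proof.* Let $f=y-z^\star$ on $T_0$, and let $M=R(y)$. For any clean $t$, equations (1) and (A.1) give
$$\mu\delta_t+(Lf)_t=\sum_{v\in T_0,\ v\sim t}(\theta_{tv}-1)\,r_{tv}(y)+\sum_{v\in T\setminus T_0,\ v\sim t}\theta_{tv}\,r_{tv}(y).$$
The first sum has fewer than $3n$ terms. Its weights satisfy $\theta_{tv}\in[25/26,1]$, because $w_{tv}=1$ and $R(z)\le\sigma/5$. The second sum has at most $6\Delta$ terms, and by (A.2) each has absolute value at most $\sigma/2+2\|\delta\|_\infty$. Hence
$$|\mu\delta_t+(Lf)_t|\le\frac{3n}{26}M+3\Delta\big(\sigma+4\|\delta\|_\infty\big).\tag{A.4}$$

Choose clean neighbors $t,u$ with $f_u-f_t=M$. Then $M-R(z)\le r_{tu}(y)-r_{tu}(z)=\delta_u-\delta_t$. Applying (A.4) at $u$ and at $t$, and then Lemma A.4, we obtain
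$$\mu\big(M-R(z)\big)\le-(n-12\Delta)M+\frac{3n}{13}M+6\Delta\big(\sigma+4\|\delta\|_\infty\big).$$
Since $12\Delta\le n/52$, we have $n-12\Delta-3n/13\ge3n/4$. This proves (A.3).

Next we bound the step. At a triangle where $\delta$ is largest over all of $T$, (A.2) shows that each term on the right of (A.1) is at most $\sigma/2$. Where $\delta$ is smallest, each term is at least $-\sigma/2$. Thus
$$\|\delta\|_\infty\le\frac{3n\sigma}{2\mu}\le42\sigma.$$
The right side of (A.3) is therefore at most $1014\,\Delta\sigma<0.15\,n\sigma$. If $R(y)>\sigma/5\ge R(z)$, the left side would exceed $0.15\,n\sigma$. Hence $R(y)\le\sigma/5$. ∎

### A.4 Existence of the stage output

**Lemma A.6 (Cluster points).** *Every orbit $z^{m+1}=P_\sigma(z^m)$ is bounded, and each of its cluster points is fixed by $P_\sigma$.*

*Proof.* Since $\rho_\sigma(r)$ is a concave function of $r^2$, its tangent bound gives
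$$F_\sigma(y)-F_\sigma(z)\le\frac12\sum_{\{t,u\}\in\mathcal C}\theta_{tu}\big(r_{tu}(y)^2-r_{tu}(z)^2\big)\le-\frac\mu2\|y-z\|_2^2$$
for $y=P_\sigma(z)$. The second inequality compares the minimizer $y$ with the candidate $z$ in (2). As $F_\sigma\ge0$, the values $F_\sigma(z^m)$ are bounded and $z^{m+1}-z^m\to0$.

Because $\rho_\sigma(r)\to\infty$ as $|r|\to\infty$, the difference $z_u^m-z_t^m$ stays bounded whenever $w_{tu}>0$. Consider a connected component of the graph on $T$ formed by these pairs. When (A.1) is summed over the component, the right side cancels by antisymmetry. So the sum of $z^m$ over the component does not depend on $m$. Bounded differences and a fixed sum on each component make the orbit bounded.

Finally, $P_\sigma$ is continuous, since $P_\sigma(z)$ solves a positive definite linear system that depends continuously on $z$. Passing to a convergent subsequence in $P_\sigma(z^m)-z^m\to0$ shows that its limit is fixed. ∎

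### A.5 Induction over the annealing scales

*Proof of Theorem A.1.* Lemma A.6 gives the assertions about cluster points. We show by induction that stage $k$ starts from a vector with $R\le\sigma_k/5$. For $k=0$, clean pairs have weight one, so $R(z^{\rm init})\le R_{\rm init}\le\sigma_0/5$.

Suppose the claim holds at stage $k$. By Proposition A.5, every iterate of that stage has $R\le\sigma_k/5$. By continuity, so does the cluster point $z^{(k)}$. This point is fixed, so (A.3) applies with $y=z=z^{(k)}$ and gives
$$R(z^{(k)})\le8\,\frac\Delta n\,\sigma_k\le\frac{\sigma_k}{10}=\frac{\sigma_{k+1}}5.$$
This closes the induction. Lemma A.3(2) now yields $\mathcal E(z^{(k)})\le\frac52R(z^{(k)})\le20\Delta\sigma_k/n$. ∎

### A.6 Consequences for lengths and locations

**Corollary A.7 (Clean lengths).** *Under the hypotheses of Theorem A.1, there are numbers $\lambda_k>0$ such that, for every $t\in T_0$ and every edge $e\subset t$,*
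$$\left|\frac{\exp(z_t^{(k)})\,h_{t,e}}{\lambda_k\,\ell_e^\star}-1\right|\le\exp(20\Delta\sigma_k/n)-1\longrightarrow0.$$

*Proof.* Let $\alpha_k$ attain the minimum in $\mathcal E(z^{(k)})$, and put $\lambda_k=\exp(\alpha_k)$. The ratio then equals $\exp(z_t^{(k)}-z_t^\star-\alpha_k)$. ∎

Since $n>2(\Delta+1)$, any two cameras are joined by clean edges to a third. Every clean edge therefore lies in a clean triangle, and the clean camera graph is connected. As in [1], a displacement solver that is given the clean edges and these lengths recovers the locations in the limit, up to translation and scale.

## B The $\ell_1$ Guarantee from the Same Lemma

**Overview.** This section is not needed for Theorem A.1. Applying Lemma A.4 to an eigenvector gives a spectral gap, as in the discrete Lichnerowicz theorem [7, 8]. We then compare a clean cut with the non-clean pairs that touch it, which is the comparison underlying [1, Appendix H].

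**Theorem B.1 (Weighted $\ell_1$ recovery [1]).** *Let $n\ge4$. Allow any weights with $w_{tu}\ge w_{\rm g}>0$ on clean pairs and $0\le w_{tu}\le w_{\rm b}$ on all other pairs. If*
$$\frac\Delta n<\frac{w_{\rm g}}{12(w_{\rm g}+w_{\rm b})},$$
*then $z-z^\star$ is constant on $T_0$ for every minimizer $z$ of $\sum_{\{t,u\}\in\mathcal C}w_{tu}|r_{tu}(z)|$.*

*Proof.* The hypothesis gives $\Delta<n/12$, so Section A.2 applies and the clean triangle graph is connected. A nonconstant eigenvector of $L$ thus has $M>0$ in Lemma A.4, so its eigenvalue is at least $n-12\Delta$. Consequently, if $S\subset T_0$ and $|S|\le|T_0|/2$, the number of clean pairs with exactly one member in $S$ is
$$\mathbf 1_S^\top L\mathbf 1_S\ge(n-12\Delta)\,|S|\Big(1-\frac{|S|}{|T_0|}\Big)\ge\frac{n-12\Delta}{2}\,|S|.$$

Suppose that $f=z-z^\star$ is not constant on $T_0$. The sets where $f$ attains its maximum and its minimum are disjoint, so one of them, $S$, has $|S|\le|T_0|/2$. Move $z$ on $S$ by a small $\varepsilon>0$, downward in the first case and upward in the second.

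The absolute residual of each clean pair leaving $S$ falls by $\varepsilon$, and the other clean residuals do not change. At most $6\Delta|S|$ further residuals change, each by $\varepsilon$. The objective therefore decreases by at least
$$\varepsilon|S|\Big(\frac{w_{\rm g}(n-12\Delta)}2-6w_{\rm b}\Delta\Big)>0,$$
which contradicts the minimality of $z$. ∎
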